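\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat{w}}

\begin{document}
\title[Sharp damping conditions for anchored splitting]
{Sharp Damping Conditions for Strong Convergence of Forward-Reflected-Anchored-Backward Splitting Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Forward-reflected-backward method; Halpern's iteration; viscosity iteration; critical step size; damping; strong convergence}
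\subjclass[2020]{47H05; 47J25; 65K15}

\begin{abstract}
The strongly convergent forward-reflected-backward methods of Izuchukwu, Reich, Shehu and Taiwo multiply the reflection term by $1-\rho_n$, where $\rho_n$ is a fixed multiple of the anchoring coefficient $\sigma_n$. We ask what this damping does and how much of it is allowed. Let $\delta$ be the step size, $\LL$ the Lipschitz constant of the forward operator and $\kappa<1$ the constant of the viscosity mapping. We show that the damping may be as large as $\sqrt{2(1-\kappa)\sigma_n}/(\delta\LL)$, up to a factor arbitrarily close to one, and that larger damping can make the iterates unbounded, however small the step size is. At the critical step size $\delta=1/(2\LL)$, where the forward-reflected-backward method fails in the plane, anchoring alone does not restore convergence. Damping does, once $\rho_n/\sigma_n$ stays above the sharp threshold $2\kappa$. For $\rho_n=\beta\sigma_n$ with $\beta\neq2\kappa$, and for every $\beta$ in the case of a fixed anchor, we obtain necessary and sufficient conditions for strong convergence. The convergence results hold for nonlinear operators in any real Hilbert space.
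\end{abstract}

\maketitle

\section{Introduction}\label{Se1}
\noindent Throughout, $\HH$ denotes a real Hilbert space, and the problem to be solved is
\begin{equation}\label{MIP}
\text{find } w\in\HH \text{ with } 0\in(S+T)w,
\end{equation}
where $S:\HH\to2^{\HH}$ is maximal monotone and $T:\HH\to\HH$ is monotone and $\LL$-Lipschitz continuous. We write $Z:=(S+T)^{-1}(0)$ and $J^S_\delta:=(I+\delta S)^{-1}$.

The forward-backward method \cite{LM} may diverge under these hypotheses. Tseng \cite{Tseng} repaired it with a second evaluation of $T$. Malitsky and Tam \cite{MT} reused the previous evaluation instead:
\begin{equation}\label{FRB}
w_{n+1}=J^S_\delta\big(w_n-\delta Tw_n-\delta(Tw_n-Tw_{n-1})\big).
\end{equation}
This forward-reflected-backward method converges weakly for $\delta<1/(2\LL)$. Shehu \cite{Shehu} has shown that it fails for every $\delta\geq1/(2\LL)$, already when $S=T$ is a multiple of a quarter turn of the plane.

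To obtain strong convergence, Izuchukwu, Reich, Shehu and Taiwo \cite{IRST} combined \eqref{FRB} with the anchoring of Halpern \cite{Halpern} and the viscosity technique of Moudafi \cite{Moudafi}. With a constant step size, their non-inertial methods have the form
\begin{equation}\label{DFRB}
w_{n+1}=J^S_\delta\big(\sigma_nUw_n+(1-\sigma_n)w_n-\delta Tw_n-(1-\rho_n)\delta(Tw_n-Tw_{n-1})\big).
\end{equation}
They take $\rho_n=\sigma_n$ when $U$ is constant, and $\rho_n=(1-2\kappa)\sigma_n$ when $U$ is a contraction with constant $\kappa<\frac12$. Their theorems require $\sigma_n\to0$, $\sum\sigma_n=\infty$ and $\delta\LL<\frac12$, or a self-adaptive analogue of the last inequality.

In \cite{IRST} the factor $1-\rho_n$ makes all the terms of a Lyapunov function contract at the same rate, so it could be taken for a device of the proof. This suggests the following question.
\begin{quote}
\emph{Does damping the reflection affect convergence at all? If so, how much damping is needed, and how much can be tolerated?}
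\end{quote}

Two recent papers come close to this question. Ou, Themelis and Latafat \cite{OTL} show that, when $S$ is a subdifferential on $\mathbb R^d$, any constant reflection coefficient above $\frac12$ can be used with a small enough step size. We shall see that general maximal monotone operators are far less tolerant. Li, Sun, Wang, Zhang and Zhao \cite{SHARP} study an anchored method that evaluates $T$ at a reflected point. For affine $T$ it coincides with \eqref{DFRB} for constant $U$, $\sigma_n=1/(n+1)$ and $\rho_n=2\sigma_n$. They prove an $O(1/n)$ residual bound for $\delta\le1/(2\LL)$ and strong convergence for $\delta<1/(2\LL)$. At $\delta=1/(2\LL)$ they obtain convergence of the iterates for affine $T$ in finite dimensions, where the method is Halpern's iteration for a nonexpansive mapping of a product space. We know of no earlier strong convergence theorem for \eqref{DFRB} at this step size that covers the general problem \eqref{MIP}.

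\medskip
\noindent\textbf{Our Contributions.} Put $\lambda:=\delta\LL$. For nonincreasing sequences $\{\sigma_n\}$ and $\{\rho_n\}$, the answer is governed by two inequalities:
\begin{equation}\label{window}
\limsup_{n\to\infty}\frac{\lambda^2\rho_n^2}{\sigma_n}<2(1-\kappa)
\qquad\text{and, if }\lambda=\tfrac12,\qquad
\liminf_{n\to\infty}\frac{\rho_n}{\sigma_n}>2\kappa .
\end{equation}
\begin{itemize}
\item We prove strong convergence under \eqref{window} for all $\lambda\le\frac12$ and $\kappa<1$ (Theorem \ref{THM1}). This reaches the critical step size and raises the admissible damping from order $\sigma_n$ to order $\sqrt{\sigma_n}$. When $\rho_n=O(\sigma_n)$, the theorem also covers the self-adaptive step size of \cite{IRST}, up to and including the parameter $\frac12$.
\item We show that the constant $2(1-\kappa)$ is best possible for every $\lambda\in(0,\frac12]$, every $\kappa$ and every sequence $\sigma_n=(n+1)^{-s}$ with $0<s<1$ (Theorem \ref{THM2}).
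\item We show that the constant $2\kappa$ is best possible. For $\rho_n=\beta\sigma_n$ and arbitrary $\{\sigma_n\}$, we characterize convergence, except on part of the line $\beta=2\kappa$ (Theorem \ref{THM3}). In particular, for nonincreasing $\{\sigma_n\}$ the anchored method of \cite{IRST} converges at the critical step size, and it fails there if its factor $1-\sigma_n$ is deleted from the reflection. The viscosity method of \cite{IRST} converges there exactly when $\kappa<\frac14$.
\end{itemize}
The convergence proof has two new ingredients. The first is a correction of the Lyapunov function of \cite{MT} which turns the first-order effect of the damping into a second-order one, with the exact constant. The second is a rigidity property: when this function dissipates almost nothing, four consecutive iterates almost form a square.

\medskip
\noindent\textbf{Organization.} Section \ref{Se2} collects the tools. Section \ref{Se3} states the method and proves its strong convergence. Sections \ref{Se4} and \ref{Se5} deal with the sharpness of the two inequalities in \eqref{window}. Section \ref{Se6} works out some parameter choices, and Section \ref{Se7} lists the cases that remain open.

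\section{Preliminaries}\label{Se2}
\noindent We use the standard terminology of \cite{BC}. The resolvent $J^S_\delta$ is everywhere defined and nonexpansive, and $P_Z$ is the metric projection onto $Z$. Complex Hilbert spaces are regarded as real ones, so that multiplication by $i$ is a skew operator.

\begin{lemma}[\cite{BC}]\label{max}
A continuous monotone mapping $\HH\to\HH$ is maximal monotone, and so is its sum with any maximal monotone operator. The zero set of a maximal monotone operator is closed and convex.
\end{lemma}

In the whole paper, the anchoring coefficients satisfy
\begin{equation}\label{C12}
\sigma_n\in(0,1),\qquad \lim_{n\to\infty}\sigma_n=0,\qquad \sum_{n=1}^\infty\sigma_n=\infty .
\end{equation}
A \emph{block} is a finite interval $I$ of integers with $\sum_{n\in I}\sigma_n\le1$. We call a scalar sequence $\{b_n\}$ \emph{negligible} if
\[
\lim_{m\to\infty}\ \sup\Big\{\Big|\sum_{n\in I}b_n\Big| : I\text{ is a block},\ \min I\ge m\Big\}=0 .
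\]
This is the noise condition of Kushner and Clark \cite{KC}. Negligible sequences form a vector space. It contains the absolutely summable sequences, the sequences that are $o(\sigma_n)$, and the differences $a_{n+1}-a_n$ of null sequences. Summation by parts also gives the following rule: if $\{b_n\}$ is negligible, and $\{a_n\}$ is bounded and has uniformly bounded variation on blocks, then $\{a_nb_n\}$ is negligible.

\begin{lemma}\label{rec}
Let $\mu,\eta>0$ and let $\{b_n\}$ be real and negligible. If $t_{n+1}\le(1-\mu\sigma_n)t_n+\eta\sigma_n+b_n$ for all large $n$, then $\limsup_{n} t_n\le\eta/\mu$.
\end{lemma}
\begin{proof}
After subtracting $\eta/\mu$ from $t_n$, we may take $\eta=0$. Divide a tail of $\mathbb N$ into consecutive blocks $I$ with $\sum_I\sigma_n\ge\frac12$. If $n$ lies in the block that starts at $m$, then
\[
t_{n+1}\le\pi_mt_m+\sum_{k=m}^n\pi_{k+1}b_k,\qquad \pi_k:=\prod_{j=k}^n(1-\mu\sigma_j).
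\]
Since $0\le\pi_{m+1}\le\dots\le\pi_{n+1}=1$, the last sum is a convex combination of the sums $\sum_{k=j}^nb_k$. It is therefore at most $\varepsilon_m$, where $0\le\varepsilon_m\to0$. Thus $t_{n+1}^+\le t_m^++\varepsilon_m$, and $t_{m'}^+\le e^{-\mu/2}t_m^++\varepsilon_m$ at the start $m'$ of the next block. Hence $t_n^+\to0$.
\end{proof}

\begin{lemma}[Perron; see {\cite[Section 8.2]{Elaydi}}]\label{Perron}
Let $a_n\to a$ and $b_n\to b$ in $\mathbb C$, with $b_n\ne0$ for all $n$. Suppose that the roots of $z^2=az+b$ have distinct moduli. Then, for each root $z$, the equation $w_{n+1}=a_nw_n+b_nw_{n-1}$ has a solution with $w_{n+1}/w_n\to z$.
\end{lemma}

\section{Damped Forward-Reflected-Backward Splitting Method}\label{Se3}

\begin{ass}\label{AS1}\leavevmode
\begin{itemize}
\item[(a)] $S$ is maximal monotone, $T$ is monotone and $\LL$-Lipschitz continuous, and $Z\ne\emptyset$.
\item[(b)] $U:\HH\to\HH$ is $\kappa$-Lipschitz continuous with $\kappa\in[0,1)$.
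\end{itemize}
\end{ass}

\noindent We denote by $\wh$ the unique fixed point of the contraction $P_ZU$.

\begin{alg}\label{AL1}
Choose $\lambda>0$, a sequence $\{\sigma_n\}$ satisfying \eqref{C12}, a real sequence $\{\rho_n\}$ and $w_0,w_1\in\HH$. For $n\ge1$, compute
\begin{equation}\label{a1}
w_{n+1}=J^S_{\delta_n}\big(\sigma_nUw_n+(1-\sigma_n)w_n-\delta_nTw_n-(1-\rho_n)\delta_{n-1}(Tw_n-Tw_{n-1})\big).
\end{equation}
The step size is either constant, $\delta_n=\lambda/\LL$, or self-adaptive as in \cite{IRST}:
\begin{equation}\label{a2}
\delta_{n+1}=\min\Big\{\frac{\lambda\|w_{n+1}-w_n\|}{\|Tw_{n+1}-Tw_n\|},\ \delta_n+c_n\Big\}.
\end{equation}
Here $\delta_0,\delta_1>0$, $c_n\ge0$, $\sum c_n<\infty$, and a quotient with denominator zero is read as $+\infty$.
\end{alg}

\begin{remark}\label{steps}
Under \eqref{a2} we have $\delta_n\ge\min\{\delta_1,\lambda/\LL\}$ and $\delta_{n+1}-\delta_n\le c_n$ for $n\geq 1$. So, for either rule, $\{\delta_n\}$ has bounded variation and a limit $\bar\delta>0$. Consequently $\theta_n:=\delta_{n-1}/\delta_n$ satisfies $\sum|\theta_n^2-1|<\infty$.
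\end{remark}

\begin{ass}\label{AS2} We have $\lambda\le\frac12$, and the following conditions hold.
\begin{itemize}
\item[(a)] $\rho_n=\tau_n+O(\sigma_n)$, where $\tau_n\ge0$ and $\sum|\tau_{n+1}-\tau_n|<\infty$. If \eqref{a2} is used, then $\tau_n\equiv0$.
\item[(b)] $\limsup_n\lambda^2\rho_n^2/\sigma_n<2(1-\kappa)$.
\item[(c)] If $\lambda=\frac12$, then $\liminf_n\rho_n/\sigma_n>2\kappa$.
\end{itemize}
\end{ass}

\noindent Condition (a) holds whenever $\rho_n=O(\sigma_n)$. With a constant step size it also holds for every nonnegative nonincreasing $\{\rho_n\}$. By (a), condition (b) remains true with $\tau_n$ in place of $\rho_n$. In particular, $\rho_n\to0$ and $\tau_n^2=O(\sigma_n)$.

Assumptions \ref{AS1} and \ref{AS2} are in force for the rest of this section. The letter $C$ denotes constants independent of $n$, and $\{\xi_n\}$ denotes nonnegative summable sequences. Both may change from line to line. Put $u:=U\wh-\wh$ and
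\[
x_n:=w_n-\wh,\quad d_n:=w_n-w_{n-1},\quad e_n:=\delta_{n-1}(Tw_n-Tw_{n-1}),\quad q_n:=\delta_{n-1}(Tw_n-T\wh).
\]
For $n\ge2$ we have $\|e_n\|\le\lambda\theta_n\|d_n\|$. By \eqref{a1}, there are $s_n\in\delta_{n-1}(Sw_n+T\wh)$, $n\geq2$, such that the vectors $g_n:=s_n+q_n\in\delta_{n-1}(S+T)w_n$ satisfy
\begin{equation}\label{eq}
d_{n+1}+g_{n+1}-e_{n+1}+e_n=f_n:=\sigma_n(Uw_n-w_n)+\rho_ne_n .
\end{equation}
Monotonicity gives $\ip{s_n}{x_n}\ge0$ and $\ip{q_n}{x_n}\ge0$. We use the nonnegative quadratic form
\[
Q(d,e):=(1-2\lambda^2)\|d\|^2+2\ip de+2\|e\|^2=\tfrac12\|d+2e\|^2+\big(\tfrac12-2\lambda^2\big)\|d\|^2
\]
and the quantities
\begin{align*}
E_n&:=\|x_n\|^2-2\ip{e_n}{x_n}+2\lambda^2\|d_n\|^2, & V_n&:=E_n-\tau_nR_n,\\
R_n&:=2(1-2\lambda^2)\ip{x_n}{q_{n-1}}+\|q_{n-1}\|^2-\lambda^2\|x_n\|^2, & Q_n&:=Q(d_{n+1}+\tau_nq_n,\ e_n-\lambda^2\tau_nx_n),\\
D_n&:=2\ip{g_{n+1}}{x_{n+1}}+\tfrac12Q_n+2\big(\lambda^2\theta_n^2\|d_n\|^2-\|e_n\|^2\big), & M_n&:=\big(1+\|x_n\|^2+\|d_n\|^2\big)^{1/2}.
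\end{align*}
Up to its last coefficient, $E_n$ is the Lyapunov function of \cite{MT,IRST}, and $V_n$ is our correction of it. Each of the three terms of the dissipation $D_n$ is nonnegative.

\begin{lemma}\label{energy}
For all large $n$,
\begin{gather}
C^{-1}V_n\le\|x_n\|^2+\|d_n\|^2\le CV_n,\qquad M_{n+1}\le CM_n,\qquad M_n^2\le C(M_{n+1}^2+D_n),\label{comp}\\
V_{n+1}\le V_n-D_n+H_n+2\sigma_n\ip u{x_{n+1}}+\xi_nM_n^2,\label{V}
\end{gather}
where
\begin{align*}
H_n:={}&\sigma_n\Big(\|d_{n+1}\|^2-(1-\kappa)\big(\|x_n\|^2+\|x_{n+1}\|^2\big)\Big)+2(\rho_n-\tau_n)\ip{e_n}{x_{n+1}}\\
&-\big(\tfrac12\tau_n-\tau_n^{3/2}\big)\|d_{n+1}\|^2+\big(\lambda^2+\sqrt{\tau_n}\big)\tau_n^2\|x_n\|^2 .
\end{align*}
Moreover, $H_n\le C\sigma_nM_n^2$.
\end{lemma}
\begin{proof}
Taking the inner product of \eqref{eq} with $2x_{n+1}$ gives
\begin{equation}\label{E}
E_{n+1}-E_n=2\ip{f_n-g_{n+1}}{x_{n+1}}-Q(d_{n+1},e_n)-2\big(\lambda^2\|d_n\|^2-\|e_n\|^2\big).
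\end{equation}
Since $Uw_n-w_n=u+(Uw_n-U\wh)-x_n$, we also have
\begin{equation}\label{Uest}
2\ip{Uw_n-w_n}{x_{n+1}}\le2\ip u{x_{n+1}}+\|d_{n+1}\|^2-(1-\kappa)\big(\|x_n\|^2+\|x_{n+1}\|^2\big).
\end{equation}
Abbreviate $d=d_{n+1}$, $e=e_n$, $q=q_n$, $x=x_n$ and $\tau=\tau_n$, and put $a:=d+2e$. We claim that, once $\tau\le\frac1{16}$,
\begin{gather}
\|a\|^2\le4Q_n+2\tau^2\|x\|^2,\label{aest}\\
2\tau\ip e{x_{n+1}}-Q(d,e)\le\tau(R_{n+1}-R_n)-\tfrac12Q_n-\big(\tfrac12\tau-\tau^{3/2}\big)\|d\|^2+(\lambda^2+\sqrt\tau)\tau^2\|x\|^2.\label{key}
\end{gather}
Both are clear if $\tau=0$. Otherwise the step size is constant, so $e=q_n-q_{n-1}$ and $\|q\|\le\lambda\|x\|$. Then \eqref{aest} follows from $\|a+\tau(q-2\lambda^2x)\|^2\le2Q_n$ and $\|q-2\lambda^2x\|\le\|x\|$. Direct expansion gives
\begin{align*}
R_{n+1}-R_n&=2(1-2\lambda^2)\big(\ip dq+\ip ex\big)+2\ip eq-\|e\|^2-2\lambda^2\ip dx-\lambda^2\|d\|^2,\\
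Q_n-Q(d,e)&=\tau\big(2(1-2\lambda^2)\ip dq+2\ip eq-2\lambda^2\ip dx-4\lambda^2\ip ex\big)+\tau^2Q(q,-\lambda^2x).
\end{align*}
Comparing the two lines, we obtain the identity
\begin{equation}\label{ident}
2\tau\ip e{x_{n+1}}-Q(d,e)=\tau(R_{n+1}-R_n)-Q_n+\tau B+\tau^2Q(q,-\lambda^2x),
\end{equation}
where
\[
B:=2\ip ed+\|e\|^2+\lambda^2\|d\|^2=\big(\lambda^2-\tfrac34\big)\|d\|^2+\tfrac12\ip ad+\tfrac14\|a\|^2 .
\]
As $\ip qx\ge0$ and $\|q\|\le\lambda\|x\|$, we have $Q(q,-\lambda^2x)\le\lambda^2\|x\|^2$. By Young's inequality and \eqref{aest},
\[
\tau B\le-\big(\tfrac12\tau-\tau^{3/2}\big)\|d\|^2+\tfrac12\sqrt\tau\,\|a\|^2
\le-\big(\tfrac12\tau-\tau^{3/2}\big)\|d\|^2+\tfrac12Q_n+\tau^{5/2}\|x\|^2 .
\]
Inserting these two bounds in \eqref{ident} proves \eqref{key}.

Next, $E_n=\|x_n-e_n\|^2+2\lambda^2\|d_n\|^2-\|e_n\|^2$ and $|R_n|\le C(\|x_n\|^2+\|d_n\|^2)$. Since $\theta_n\to1$ and $\tau_n\to0$, the first part of \eqref{comp} follows. The second holds because $\wh=J^S_{\delta_n}(\wh-\delta_nT\wh)$ and the resolvent is nonexpansive. For the third, we bound $x_n=x_{n+1}-d_{n+1}$ first, then $e_n$ by \eqref{aest}, and then $d_n$ by $\lambda^2\theta_n^2\|d_n\|^2\le\|e_n\|^2+\frac12D_n$.

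Combining \eqref{E}, \eqref{Uest} and \eqref{key} gives \eqref{V}, with the error term
\[
2\lambda^2(\theta_n^2-1)\|d_n\|^2-(\tau_{n+1}-\tau_n)R_{n+1}\le\xi_nM_n^2 .
\]
Finally, the third term of $H_n$ is nonpositive for large $n$, and the other terms have coefficients $O(\sigma_n)$.
\end{proof}

When $\lambda=\frac12$, small dissipation does not force small steps. The next lemma says what it does force. Put
\[
\Delta_n:=\sum_{j=0}^4D_{n-j},\qquad \bar x_n:=\tfrac12(x_{n+1}+x_{n-1}),\qquad p_n:=\tfrac12(x_{n+1}-x_{n-1}).
\]
We call an infinite set of indices \emph{quiet} if $\Delta_n/M_n^2\to0$ along it. Along such a set, the symbol $\approx$ means equality up to $o(M_n)$ for vectors, and up to $o(M_n^2)$ for inner products and squared norms.

\begin{lemma}\label{square}
Along every quiet set, and for $n-3\le k\le n$, the following relations hold.
\begin{itemize}
\item[(i)] $\bar x_k\approx\bar x_n$, $\ p_{n-2}\approx-p_n$ and $p_{n-3}\approx-p_{n-1}$.
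\item[(ii)] $g_k\approx-p_k$, $\ q_k+\frac12p_k\approx q_n+\frac12p_n$ and $\ip{q_k}{x_k}\approx\ip{s_k}{x_k}\approx0$.
\item[(iii)] $\|x_n\|^2\approx\|x_{n+1}\|^2\approx\|\bar x_n\|^2+\frac12\|d_{n+1}\|^2$, $\ \|d_n\|^2\approx\|d_{n+1}\|^2$ and $\ip{e_n}{x_{n+1}}\approx-\frac14\|d_{n+1}\|^2$.
\item[(iv)] If $\lambda<\frac12$, then $d_{n+1}\approx p_n\approx0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $j,k\in[n-4,n]$. By \eqref{comp}, $M_k$ and $M_{k+1}$ are $O(M_n)$, so $f_k\approx0$. Since $D_k=o(M_n^2)$ and $\tau_k\to0$,
\[
\ip{g_{k+1}}{x_{k+1}}\approx0,\qquad d_{k+1}\approx-2e_k,\qquad \|e_k\|^2\approx\lambda^2\|d_k\|^2,\qquad (1-4\lambda^2)d_{k+1}\approx0 .
\]
This proves (iv) and the last assertion of (ii). It also shows that $\|d_{k+1}\|^2\approx\|d_k\|^2$ for every $\lambda\le\frac12$.

By \eqref{eq}, $g_{k+1}\approx e_k+e_{k+1}$. Since $\{\delta_n\}$ converges, $e_k\approx q_k-q_{k-1}$ and $e_{k+1}\approx q_{k+1}-q_k$. Hence $s_{k+1}\approx-q_{k-1}$, and the vectors $q_l+\frac12x_{l+1}$, $n-5\le l\le n$, agree up to $o(M_n)$. Therefore
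\[
q_k-q_j\approx-\tfrac12(x_{k+1}-x_{j+1}),\qquad s_{k+1}-s_{j+1}\approx\tfrac12(x_k-x_j).
\]
The monotonicity of $T$ and that of $S$ now bound the same inner product from opposite sides, so that
\begin{equation}\label{orth}
\ip{x_{k+1}-x_{j+1}}{x_k-x_j}\approx0 .
\end{equation}
Taking $j=k-1$ gives $\ip{d_{k+1}}{d_k}\approx0$ for $k\ge n-3$. Taking $j=k-2$ then gives $\ip{d_{k+1}}{d_{k-1}}\approx-\|d_k\|^2$ for $k\ge n-2$. Thus $\|d_{k+1}+d_{k-1}\|^2\approx0$, that is, $\bar x_k\approx\bar x_{k-1}$ for $k\ge n-2$. Together with $\bar x_k-p_k=x_{k-1}=\bar x_{k-2}+p_{k-2}$, this proves (i). The rest of (ii) follows from $g_k\approx e_{k-1}+e_k\approx-\frac12(d_k+d_{k+1})$ and $x_{k+1}=\bar x_k+p_k$.

By \eqref{orth}, $\ip{p_n}{p_{n-1}}\approx0$ and $\|p_n\|^2\approx\|p_{n-1}\|^2\approx\frac12\|d_{n+1}\|^2$. By (ii), $\ip{p_n}{x_n}\approx\ip{p_{n-1}}{x_{n-1}}\approx0$. Since $x_n\approx\bar x_n+p_{n-1}$ and $x_{n\pm1}=\bar x_n\pm p_n$, we get $\ip{p_n}{\bar x_n}\approx\ip{p_{n-1}}{\bar x_n}\approx0$. This gives the norms in (iii). Finally,
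\[
\ip{e_n}{x_{n+1}}\approx-\tfrac12\ip{d_{n+1}}{x_{n+1}}=-\tfrac14\big(\|x_{n+1}\|^2-\|x_n\|^2+\|d_{n+1}\|^2\big)\approx-\tfrac14\|d_{n+1}\|^2. \qedhere
\]
\end{proof}

We pass from quiet sets to all indices as follows. Suppose that $\{h_n\}$ is bounded above and that $\limsup h_n\le0$ along every quiet set. Then for each $\eta>0$ there is $C_\eta$ such that
\begin{equation}\label{transfer}
h_n\le\eta+C_\eta\Delta_n/M_n^2\quad\text{for all large }n .
\end{equation}
Otherwise there would be $n_1<n_2<\cdots$ with $h_{n_j}>\eta+j\Delta_{n_j}/M_{n_j}^2$. These indices would form a quiet set on which $h_n>\eta$.

\begin{lemma}\label{bounded}
Put $t_n:=V_n+\sum_{j=1}^4(1-\frac j5)D_{n-j}$. There is $\mu>0$ such that, for every $\eta>0$ and all sufficiently large $n$,
\begin{equation}\label{main}
t_{n+1}\le(1-\mu\sigma_n)t_n-\tfrac1{10}\Delta_n+\sigma_n\big(\eta+2\ip u{x_{n+1}}\big)+\xi_n(1+t_n).
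\end{equation}
The sequences $\{t_n\}$ and $\{w_n\}$ are bounded.
\end{lemma}
\begin{proof}
We substitute Lemma \ref{square}(iii) in those terms of $H_n$ whose coefficients are $O(\sigma_n)$. Along a quiet set this gives
\[
H_n=-\big(2(1-\kappa)\sigma_n-\lambda^2\tau_n^2\big)\|\bar x_n\|^2
-\big(\tfrac12\rho_n-\kappa\sigma_n-\tau_n^{3/2}-\tfrac12\lambda^2\tau_n^2\big)\|d_{n+1}\|^2+o(\sigma_nM_n^2).
\]
The two brackets correspond to the two inequalities in \eqref{window}. By Assumption \ref{AS2}(b), the first is eventually at least $\varepsilon\sigma_n$ for some $\varepsilon>0$.

If $\lambda=\frac12$, then $\tau_n=O(\rho_n)$ by Assumption \ref{AS2}(a) and (c). The second bracket is then $(\frac12-o(1))\rho_n-\kappa\sigma_n$, which is eventually at least $\varepsilon\sigma_n$ after $\varepsilon$ is decreased. If $\lambda<\frac12$, the second bracket is at least $-C\sigma_n$, and $d_{n+1}\approx0$. In both cases, by \eqref{comp} and Lemma \ref{square}(iii),
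\[
H_n\le-\varepsilon\sigma_n\big(\|\bar x_n\|^2+\|d_{n+1}\|^2\big)+o(\sigma_nM_n^2)\le-2\mu\sigma_nV_n+o(\sigma_nM_n^2),
\]
where $\mu>0$ does not depend on the quiet set.

Apply \eqref{transfer} to $h_n=(H_n/\sigma_n+2\mu V_n)/M_n^2$, which is bounded above by Lemma \ref{energy}. Since $M_n^2\le1+CV_n$ and $V_n\le t_n\le V_n+\Delta_n$, for small $\eta$ we obtain
\[
H_n\le\sigma_n\big(-\mu t_n+\eta+(C_\eta+\mu)\Delta_n\big).
\]
Also $t_{n+1}-t_n=V_{n+1}-V_n+D_n-\frac15\Delta_n$. As $\sigma_n\to0$, \eqref{main} now follows from \eqref{V}.

We have $2\ip u{x_{n+1}}\le CM_n\le\frac\mu2t_n+C$. Hence there is $K>0$ with $t_{n+1}\le(1-\frac\mu2\sigma_n)t_n+\frac\mu2\sigma_nK+\xi_n(1+t_n)$ for large $n$. It follows that
\[
1+\max\{t_{n+1},K\}\le(1+\xi_n)\big(1+\max\{t_n,K\}\big).
\]
So $\{t_n\}$ is bounded, and \eqref{comp} gives the same for $\{w_n\}$.
\end{proof}

\begin{theorem}\label{THM1}
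Let $\{w_n\}$ be generated by Algorithm \ref{AL1} under Assumptions \ref{AS1} and \ref{AS2}. If $\lambda=\frac12$, assume in addition one of the following:
\begin{itemize}
\item[(A)] $\sum|\sigma_{n+1}-\sigma_n|<\infty$;
\item[(B)] the step size is constant, $\rho_n=O(\sigma_n)$, and $\{i^n\sigma_n\}$ is negligible, where $i^2=-1$.
\end{itemize}
Then $\{w_n\}$ converges strongly to $\wh=P_ZU\wh$.
\end{theorem}
\begin{proof}
By Lemma \ref{bounded} and \eqref{eq}, all the vector sequences introduced above are bounded. Summing \eqref{main} shows that $\sum_{n\in I}\Delta_n\le C$ for all blocks $I$ with $\min I$ large. This has the following consequence.
\begin{itemize}
\item[(F)] If a bounded real sequence $\{h_n\}$ tends to zero along every quiet set, then $\{\sigma_nh_n\}$ is negligible.
\end{itemize}
Indeed, \eqref{transfer} gives $\sum_I\sigma_n|h_n|\le\eta+CC_\eta\max_I\sigma_n$.

\smallskip
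\noindent\emph{Step 1: the centres of the squares.} Let $y^*\in(S+T)y$. Along a quiet set, monotonicity gives
\[
\ip{\bar\delta y^*-g_k}{y-\wh-x_k}\ge-o(1),\qquad k=n,\ n-2 .
\]
By Lemma \ref{square}, $g_n+g_{n-2}\to0$, $\ip{g_k}{x_k}\to0$ and $x_n+x_{n-2}-2\bar x_n\to0$. Adding the two inequalities gives $\ip{y^*}{y-\wh-\bar x_n}\ge-o(1)$. By Lemma \ref{max}, every weak cluster point of $\wh+\bar x_n$ along the quiet set lies in $Z$. Since $\ip u{z-\wh}\le0$ for $z\in Z$, we get $\limsup\ip u{\bar x_n}\le0$ along every quiet set.

Now insert $x_{n+1}=\bar x_n+p_n$ in \eqref{main} and apply \eqref{transfer} to $2\ip u{\bar x_n}$. For every $\eta>0$ and all large $n$,
\[
t_{n+1}\le(1-\mu\sigma_n)t_n+2\eta\sigma_n+2\sigma_n\ip u{p_n}+\xi_n .
\]
By Lemma \ref{rec} and \eqref{comp}, it remains to show that $\{\sigma_n\ip u{p_n}\}$ is negligible. For $\lambda<\frac12$ this follows from (F) and Lemma \ref{square}(iv). So let $\lambda=\frac12$.

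\smallskip
\noindent\emph{Step 2: case \textup{(A)}.} Put $h_n:=\ip u{p_n}$. Then
\[
2\sigma_nh_n=\sigma_n(h_n+h_{n-2})+(\sigma_nh_n-\sigma_{n-2}h_{n-2})+(\sigma_{n-2}-\sigma_n)h_{n-2}.
\]
The first term is negligible by (F) and Lemma \ref{square}(i). The second telescopes, and the third is absolutely summable.

\smallskip
\noindent\emph{Step 3: case \textup{(B)}.} The set $Y$ of all $y\in\HH$ for which $\{\sigma_n\ip y{p_n}\}$ is negligible is a closed subspace. Let $\Omega$ be the set of weak limits of $p_n$ along quiet sets. By (F), $\Omega^\perp\subset Y$. We shall prove that $\Omega\subset Y$, which gives $Y=\HH$.

Let $P\in\Omega$. Along a suitable quiet set,
\[
p_n\rightharpoonup P,\qquad p_{n-1}\rightharpoonup P',\qquad \bar x_n\rightharpoonup\bar x,\qquad q_n+\tfrac12p_n\rightharpoonup b .
\]
By Lemma \ref{square}, for $k=n,\,n-1,\,n-2,\,n-3$ we have
\[
(x_k,q_k,s_k)\rightharpoonup\big(\bar x+y,\ b-\tfrac12z,\ -b-\tfrac12z\big),
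\]
where $(y,z)$ equals $(P',P)$, $(-P,P')$, $(-P',-P)$ and $(P,-P')$, respectively. Fix $l\ge2$. Since $\ip{q_k}{x_k}\to0$ and $\ip{s_k}{x_k}\to0$, we can pass to the limit in $\ip{q_l-q_k}{x_l-x_k}\ge0$ and $\ip{s_l-s_k}{x_l-x_k}\ge0$. This gives
\begin{align*}
\ip{q_l}y-\tfrac12\ip{x_l}z&\le\ip{q_l}{x_l-\bar x}-\ip b{x_l},\\
\ip{s_l}y-\tfrac12\ip{x_l}z&\le\ip{s_l}{x_l-\bar x}+\ip b{x_l}.
\end{align*}
The pairs $(y,z)$ occur with both signs, so
\[
\big|\ip{q_l}y-\tfrac12\ip{x_l}z\big|+\big|\ip{s_l}y-\tfrac12\ip{x_l}z\big|\le\Gamma_l:=\ip{g_l}{x_l-\bar x}.
\]
In terms of the real-linear map $\varphi(x):=\ip xP-i\ip x{P'}$, this yields
\begin{equation}\label{lin}
\big|\varphi(q_l)+\tfrac i2\varphi(x_l)\big|+\big|\varphi(s_l)+\tfrac i2\varphi(x_l)\big|\le2\Gamma_l .
\end{equation}
Identity \eqref{E} remains true when every $x_n$ is replaced by $x_n-\bar x$. Since $\|e_l\|\le\lambda\|d_l\|$ and $f_l=O(\sigma_l)$, summing it shows that the bounded nonnegative numbers $\Gamma_l$ have uniformly bounded sums over blocks.

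For a constant step size, \eqref{eq} reads $x_{l+1}-x_l+s_{l+1}+2q_l-q_{l-1}=f_l$. Apply $\varphi$, and put $\zeta_l:=\varphi(x_l)$ and $r_l:=\zeta_l-i\zeta_{l-1}$. By \eqref{lin},
\[
\big(1-\tfrac i2\big)r_{l+1}-\tfrac12r_l=\big(1-\tfrac i2\big)\zeta_{l+1}-(1+i)\zeta_l+\tfrac i2\zeta_{l-1}=O(\sigma_l+\Gamma_{l-1}+\Gamma_l+\Gamma_{l+1}).
\]
Thus $|r_{l+1}|\le\frac12|r_l|+C(\sigma_l+\Gamma_{l-1}+\Gamma_l+\Gamma_{l+1})$, and so $\sum_I|r_l|\le C$ for all blocks. This says that $\{i^{-l}\zeta_l\}$ has uniformly bounded variation on blocks. The same is then true of $\{i^{-l}\varphi(p_l)\}$, because $\varphi(p_l)=\frac12(\zeta_{l+1}-\zeta_{l-1})$. Multiplying by the negligible sequence $\{i^l\sigma_l\}$, we see that $\{\sigma_l\varphi(p_l)\}$ is negligible. Its real part is $\{\sigma_l\ip P{p_l}\}$, so $P\in Y$.
\end{proof}

\section{Overdamped Forward-Reflected-Backward Splitting Method}\label{Se4}
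\noindent Fix $\lambda$, $\kappa$, $\{\sigma_n\}$ and $\{\rho_n\}$. We call the method \emph{universally convergent} if Algorithm \ref{AL1} with the constant step size converges strongly to $\wh$ for all $\HH,S,T,U$ satisfying Assumption \ref{AS1} and all $w_0,w_1$. This section shows that Assumption \ref{AS2}(b) is sharp.

\begin{theorem}\label{THM2}
Let $\lambda\in(0,\frac12]$ and $\kappa\in[0,1)$. Let $\{\sigma_n\}$ be nonincreasing and satisfy \eqref{C12}. Let $\{\rho_n\}$ be a positive nonincreasing null sequence such that $\{n\rho_n\}$ is nondecreasing and $n\rho_n^2/\log n\to\infty$. If
\[
\liminf_{n\to\infty}\frac{\lambda^2\rho_n^2}{\sigma_n}>2(1-\kappa),
\]
then the method is not universally convergent. In fact, $\{w_n\}$ is unbounded for a problem in which $T$ is linear and $S$ is Lipschitz continuous.
\end{theorem}
\begin{proof}
Near time $m$, the damping amplifies rotations with angular velocity $\lambda\rho_m$. We use one plane for each of a sequence of such times, and one more coordinate as a clock that excites each plane at the right moment. By scaling, we may take $\delta=1$ and $\LL=\lambda$.

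\smallskip
\noindent\emph{Step 1: the clock.} Let $\chi_1:=1$ and $\chi_{n+1}:=\frac12(\sigma_n+(1-\sigma_n)\chi_n)$. Then $\chi_2=\frac12$, $\frac12\sigma_n\le\chi_{n+1}\le1$, $\chi_n\to0$ and
\[
2(\chi_n-\chi_{n+1})=(1-\sigma_n)(\chi_{n-1}-\chi_n)+(\sigma_{n-1}-\sigma_n)(1-\chi_{n-1}).
\]
So $\{\chi_n\}$ is strictly decreasing, and $\chi_n-\chi_{n+1}\ge\frac14(\chi_{n-1}-\chi_n)$ for large $n$. There are infinitely many $m$ with $\chi_{m-1}-\chi_m\ge4m^{-3}$, since otherwise $\sigma_n\le2\chi_{n+1}=O(n^{-2})$. We can therefore choose $2\le m_1<m_2<\cdots$ such that
\[
|\chi_n-\chi_{m_j}|\ge m_j^{-3}\quad(n\ne m_j),\qquad \sum_j\omega_j^3\le1,\quad\text{where }\omega_j:=\lambda\rho_{m_j}.
\]
The function $\psi_j(\chi):=\omega_j^3\max\{0,\,m_j^{-3}-|\chi-\chi_{m_j}|\}$ is $\omega_j^3$-Lipschitz. It vanishes at $0$ and at each $\chi_n$ with $n\ne m_j$.

\smallskip
\noindent\emph{Step 2: the problem.} On $\HH:=\mathbb R\times\ell_2(\mathbb C)$ define
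\[
G(\chi,y):=\Big(\chi,\ \big((i\omega_j+\omega_j^3)y^{(j)}+\psi_j(\chi)\big)_j\Big),\qquad T(\chi,y):=(0,i\lambda y),\qquad U(\chi,y):=(1,\kappa y).
\]
The mapping $G$ is Lipschitz continuous and $G(0)=0$. It is monotone, because $w-w'=(\chi,y)$ implies
\[
\ip{Gw-Gw'}{w-w'}\ge\chi^2+\sum_j\omega_j^3\big(|y^{(j)}|^2-|\chi||y^{(j)}|\big)\ge\tfrac34\chi^2 .
\]
As $T$ is skew, $S:=G-T$ is maximal monotone by Lemma \ref{max}, and Assumption \ref{AS1} holds. Start from $w_0=w_1=(1,0)$. Then the first coordinate of $w_n$ is $\chi_n$.

\smallskip
\noindent\emph{Step 3: growth.} Put $\sigma_n':=(1-\kappa)\sigma_n$, and choose $\varepsilon>0$ such that $\sigma_n'\le(\frac12-3\varepsilon)\lambda^2\rho_n^2$ for large $n$. Fix a large $j$ and write $m=m_j$, $\omega=\omega_j$, $a=i\omega+\omega^3$ and $t=i\lambda$. The constants below do not depend on $j$. For $n\ge m$ we have $\rho_n=O(\omega)$ and $\sigma'_n=O(\omega^2)$.

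Let $y_n$ be the $j$th complex coordinate of $w_n$, and put $b_n:=y_n-y_{n-1}$ and $z_n:=y_n-tb_n$. Then $y_n=0$ for $n<m$, and $y_m=-\omega^3m^{-3}/(1-t+a)$. Since $m\omega^2\ge1$, we get $|z_m|\ge m^{-5}$. For $n\ge m$, the recursion can be written in either of the forms
\begin{align}
(1-t+a)b_{n+1}&=-(a+\sigma_n')y_n-(1-\rho_n)tb_n,\label{g1}\\
z_{n+1}+ay_{n+1}&=z_n-\sigma_n'y_n+\rho_ntb_n.\label{g2}
\end{align}
Put $h_n:=b_n/z_n$, so that $y_n=(1+th_n)z_n$ and $|h_m|=|1-t|^{-1}\le1$. If $z_n\neq0$ and $|h_n|\le1$, then \eqref{g1} and \eqref{g2} give $z_{n+1}/z_n=1+O(\omega)$ and
\[
h_{n+1}+a=-\frac t{1-t}(h_n+a)+O\big(\omega|h_n+a|+\omega^2\big).
\]
As $|t/(1-t)|\le1/\sqrt5$, it follows that $|h_{n+1}+a|\le\frac12|h_n+a|+C\omega^2$ and $|h_{n+1}|\le1$. By induction, $h_n=-i\omega+O(\omega^2+2^{m-n})$ for all $n\ge m$. Now \eqref{g2} yields
\[
\log\Big|\frac{z_{n+1}}{z_n}\Big|=\log\Big|\frac{1-\sigma_n'(1+th_n)+\rho_nth_n}{1+a(1+th_{n+1})}\Big|
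=\lambda\rho_n\omega-\sigma_n'-\tfrac12\omega^2+O\big(\omega^3+\omega2^{m-n}\big).
\]
For $m\le n\le(1+\varepsilon)m$ we have $\lambda\rho_n\ge\omega m/n\ge(1-\varepsilon)\omega$ and $\sigma_n'\le(\frac12-3\varepsilon)\omega^2$. So the first three terms on the right add up to at least $2\varepsilon\omega^2$. With $N:=\lceil(1+\varepsilon)m\rceil$, we conclude that
\[
|z_N|\ge\tfrac12m^{-5}\exp\big(\varepsilon^2\lambda^2m\rho_m^2\big).
\]
This tends to infinity with $j$, because $m\rho_m^2/\log m\to\infty$. Since $|z_N|\le2\sup_n\|w_n\|$, the iterates are unbounded.
\end{proof}

\section{Proportionally Damped Forward-Reflected-Backward Splitting Method}\label{Se5}
\noindent We now turn to damping of order $\sigma_n$, which is the kind used in \cite{IRST}. The negative results here are obtained on the planar operators that Shehu \cite{Shehu} used for method \eqref{FRB}.

\begin{lemma}\label{plane}
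Let $\lambda=\frac12$ and $\rho_n=\beta_n\sigma_n\ne1$, where $\{\beta_n\}$ is bounded. The method is not universally convergent in any of the following cases:
\begin{itemize}
\item[(i)] $\{i^n\sigma_n\}$ is not negligible;
\item[(ii)] $\limsup_n\beta_n<2\kappa$;
\item[(iii)] $\beta_n\equiv2\kappa$, and either $\sum\sigma_n^2<\infty$ or $\kappa\le\frac3{10}$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\HH=\mathbb C$, $Sw=Tw=-i\LL w$ and $Uw=v+i\kappa w$. Then $Z=\{0\}$, and \eqref{a1} becomes
\[
\big(1-\tfrac i2\big)w_{n+1}-(1+i)w_n+\tfrac i2w_{n-1}=f_n=\sigma_n\big(v+(i\kappa-1)w_n-\tfrac i2\beta_nd_n\big).
\]
In the coordinates $y_n:=(1-\frac i2)w_n-\frac12w_{n-1}$ and $r_n:=w_n-iw_{n-1}$, we have
\begin{equation}\label{diag}
y_{n+1}=iy_n+f_n,\qquad(2-i)r_{n+1}=r_n+2f_n,
\end{equation}
together with $w_n=y_n+\frac i2r_n$ and $d_n=(1+i)(y_n-\frac12r_n)$.

For (i), take $v=1$. If $w_n\to0$, then $y_n\to0$ and
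\[
i^{-n-1}y_{n+1}-i^{-n}y_n=i^{-n-1}\sigma_n+o(\sigma_n).
\]
So $\{i^{-n}\sigma_n\}$ is negligible, and hence so is its conjugate. This contradicts (i).

In the other cases take $v=0$. Then $f_n=\sigma_n(\alpha_ny_n+\gamma_nr_n)$, where
\[
\alpha_n:=i\kappa-1+\tfrac12\beta_n(1-i),\qquad \gamma_n:=\tfrac i2(i\kappa-1)-\tfrac14\beta_n(1-i).
\]
Since $\rho_n\ne1$, the recursion can be solved backwards. We may therefore prescribe $y_{n_0}=1$ and $r_{n_0}=0$ at a large index $n_0$. By \eqref{diag} and induction, $h_n:=r_n/y_n$ satisfies $|h_n|\le1$ and $|h_{n+1}|\le\frac12|h_n|+C\sigma_n$ for $n\ge n_0$. In particular $h_n\to0$. Moreover,
\[
\log|y_{n+1}/y_n|=\big(\kappa-\tfrac12\beta_n\big)\sigma_n+O\big(\sigma_n^2+\sigma_n|h_n|\big).
\]
In case (ii) this gives $|y_n|\to\infty$. If $\beta_n\equiv2\kappa$ and $\{\sigma_n\}\in\ell_2$, then $\{h_n\}\in\ell_2$, and $|y_n|$ has a positive limit.

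Finally, let $\beta_n\equiv2\kappa$ and $\kappa\le\frac3{10}$, and put $\nu:=\kappa/(1-\kappa)$. Then $\alpha_n=\kappa-1$ is real and $\gamma_n/\alpha_n=\nu+\frac i2$. Hence $\operatorname{Re}(iy_n\bar f_n)=\operatorname{Re}((\frac12-i\nu)r_n\bar f_n)$. For $\Psi_n:=|y_n|^2-\frac34|r_n|^2$, \eqref{diag} gives
\[
\Psi_{n+1}-\Psi_n=\tfrac25|f_n|^2+\tfrac35|r_n|^2+2\operatorname{Re}\big((\tfrac15-i\nu)r_n\bar f_n\big).
\]
This is nonnegative because $\frac1{25}+\nu^2\le\frac1{25}+\frac9{49}<\frac25\cdot\frac35$. Starting from $y_1=1$ and $r_1=0$, we get $|y_n|\ge1$ for all $n$.
\end{proof}

\begin{theorem}\label{THM3}
Let $\lambda>0$, $\kappa\in[0,1)$ and $\beta\in\mathbb R$. Let $\{\sigma_n\}$ satisfy \eqref{C12}, and let $\rho_n=\beta\sigma_n\ne1$. If $\beta=2\kappa>\frac35$, assume also that $\sum\sigma_n^2<\infty$. Then the method is universally convergent if and only if one of the following holds:
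\begin{itemize}
\item[(a)] $\lambda<\frac12$;
\item[(b)] $\lambda=\frac12$, $\beta>2\kappa$, and $\{i^n\sigma_n\}$ is negligible.
\end{itemize}
\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{THM1} with $\tau_n\equiv0$. For $\lambda=\frac12$, necessity is Lemma \ref{plane}. Let $\lambda>\frac12$, and take $\HH=\mathbb C$, $S=T=-i\LL$ and $U=0$. Then \eqref{a1} is a linear recursion whose limiting characteristic equation is $(1-i\lambda)z^2-(1+2i\lambda)z+i\lambda=0$. Its roots are
\[
z_\pm=\frac{1+i\big(2\lambda\pm\sqrt{8\lambda^2-1}\big)}{2(1-i\lambda)},\qquad\text{so}\qquad |z_-|<|z_+|,\quad |z_+|^2>\frac{1+(2\lambda+1)^2}{4(1+\lambda^2)}>1 .
\]
Lemma \ref{Perron} provides an unbounded solution.
\end{proof}

\begin{remark}
Condition (A) of Theorem \ref{THM1} is Wittmann's condition \cite{Wittmann}. For Halpern's iteration of a nonexpansive mapping, necessary conditions beyond \eqref{C12} were studied by Suzuki \cite{Suzuki}. In Theorem \ref{THM3} only oscillations of period four matter, for all nonlinear $S$ and $T$. The reason is Lemma \ref{square}.
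\end{remark}

\section{Illustrations}\label{Se6}

\begin{example}[The methods of \cite{IRST}]
Let $\{\sigma_n\}$ be nonincreasing. By Theorem \ref{THM1}, Algorithm 3.2 of \cite{IRST} still converges strongly when its parameter $\bar r$, our $\lambda$, equals $\frac12$. So does Algorithm 3.6 of \cite{IRST} with step size $1/(2\LL)$. If the factor $1-\sigma_n$ is removed from the reflection, then $\beta=\kappa=0$, and Lemma \ref{plane}(iii) gives a counterexample for every choice of $\{\sigma_n\}$.

The viscosity Algorithm 5.1 of \cite{IRST} has $\beta=1-2\kappa$. For $\bar r<\frac12$ it converges for all $\kappa<1$, so the restriction $\kappa<\frac12$ is unnecessary. For $\bar r=\frac12$ it converges on all problems if and only if $\kappa<\frac14$. The planar counterexamples apply to these self-adaptive methods because \eqref{a2} keeps the step size constant on them when $c_n=0$ and $\delta_0=\delta_1=1/(2\LL)$.
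\end{example}

\begin{example}[Power laws]
Let $\sigma_n=(n+1)^{-s}$ with $0<s<1$, and $\rho_n=b\sigma_n^\alpha\ne1$ with $b,\alpha>0$. Put $b^*:=\sqrt{2(1-\kappa)}/\lambda$. Theorems \ref{THM1} and \ref{THM2} and Lemma \ref{plane} decide universal convergence as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
 & $\lambda<\frac12$ & $\lambda=\frac12$\\
\hline
$\alpha<\frac12$ & no & no\\
$\alpha=\frac12$ & yes if $b<b^*$, no if $b>b^*$ & yes if $b<b^*$, no if $b>b^*$\\
$\frac12<\alpha<1$ & yes & yes\\
$\alpha=1$ & yes & yes if $b>2\kappa$, no if $b<2\kappa$\\
$\alpha>1$ & yes & no if $\kappa>0$\\
\hline
\end{tabular}
\end{center}
Thus $\rho_n=\sigma_n^{3/4}$ works for every $\delta\le1/(2\LL)$ and every contraction $U$, without knowledge of $\kappa$.
\end{example}

\begin{example}[Resonance]
Let $\lambda=\frac12$, let $U$ be constant and let $\rho_n=\sigma_n$. For $\sigma_n=(2+(-1)^n)/(n+3)$ the series $\sum i^n\sigma_n$ converges. So the method is universally convergent, although Wittmann's condition fails. For $\sigma_n=(2+\cos\frac{n\pi}2)/(n+3)$ we have $\sum_Ii^n\sigma_n=\frac14\sum_I\sigma_n+o(1)$ on blocks, and the method is not universally convergent.
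\end{example}

\section{Conclusion and future research}\label{Se7}
\noindent The damping of the reflection acts in two opposite ways. It amplifies slow rotations at the rate $\frac12\lambda^2\rho_n^2$, which the anchor must offset. It also shrinks the square orbits of the critical step size at the rate $\frac12\rho_n$, which the anchor alone cannot do. These effects give the two sharp constants in \eqref{window}.

Some boundary cases are not settled here. We do not treat equality in the first inequality of \eqref{window}. For $\sigma_n$ of order $1/n$, Theorems \ref{THM1} and \ref{THM2} locate the largest admissible damping only up to a factor of order $\sqrt{\log n}$. At the critical step size, equality in the second inequality is treated only for $\rho_n=2\kappa\sigma_n$, and Theorem \ref{THM3} leaves out $\beta=2\kappa>\frac35$ with $\sum\sigma_n^2=\infty$. It would also be interesting to find the corresponding thresholds for the inertial methods of \cite{IRST}.

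\begin{thebibliography}{99}

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{Elaydi} S. Elaydi, \emph{An Introduction to Difference Equations}, 3rd ed., Springer, 2005.

\bibitem{Halpern} B. Halpern, Fixed points of nonexpanding maps, \emph{Bull. Amer. Math. Soc.} 73 (1967), 957--961.

\bibitem{IRST} C. Izuchukwu, S. Reich, Y. Shehu and A. Taiwo, Strong convergence of forward-reflected-backward splitting methods for solving monotone inclusions with applications to image restoration and optimal control, arXiv:2208.06871 (2022).

\bibitem{KC} H. J. Kushner and D. S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}, Springer, 1978.

\bibitem{SHARP} J. Li, D. Sun, H. Wang, L. Zhang and W. Zhao, Accelerated reflected splitting with degenerate preconditioning for monotone inclusions, arXiv:2611.36293 (2026).

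\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.

\bibitem{MT} Y. Malitsky and M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, \emph{SIAM J. Optim.} 30 (2020), 1451--1472.

\bibitem{Moudafi} A. Moudafi, Viscosity approximation methods for fixed-points problems, \emph{J. Math. Anal. Appl.} 241 (2000), 46--55.

\bibitem{OTL} H. Ou, A. Themelis and P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936 (2026).

\bibitem{Shehu} Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373 (2026).

\bibitem{Suzuki} T. Suzuki, Reich's problem concerning Halpern's convergence, \emph{Arch. Math.} 92 (2009), 602--613.

\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.

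\bibitem{Wittmann} R. Wittmann, Approximation of fixed points of nonexpansive mappings, \emph{Arch. Math.} 58 (1992), 486--491.

\end{thebibliography}
\end{document}
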